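# A Characterization of Distribution Learning

Claude

*Autonomous unpublished manuscript*

## A scale-sensitive dimension that determines the sample complexity

**Abstract.** We define a scale-sensitive combinatorial dimension $D_\epsilon$ for classes of probability distributions and prove that it characterizes PAC learning in total variation distance. The result covers every class of distributions on a countable domain and every class of densities, with no boundedness, convexity or regularity assumption. Up to constant factors in the scale, the sample complexity is at least $D_\epsilon$ and at most $O(D_\epsilon+\epsilon^{-2}\log (D_\epsilon+2))$. This answers a question of Diakonikolas. The dimension is witnessed by finite arrays that satisfy a local counting condition at every row, much like the pseudo-cubes of multiclass learning. A variant characterizes agnostic learnability with a constant approximation factor. It also determines the sample complexity under adversarial corruption up to a factor that depends only on the scales.

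## 1 Introduction

In binary classification, the VC dimension decides whether a class is learnable and how many examples are needed [BEHW89]. The fat-shattering dimension plays this role for real-valued functions [ABCH97], and the DS dimension plays it for multiclass learning [DS14, BCD+22].

Distribution learning [KMR+94, DL01] has had no such theory. Diakonikolas [Dia16, Open Problem 15.1] asks for a complexity measure that characterizes its sample complexity. The usual candidates are metric entropy and the VC dimension of the Yatracos sets. Both give upper bounds, but both can be infinite for learnable classes [AM18]. Entropy yields matching lower bounds under additional assumptions, such as convexity and bounded densities [YB99, SN22].

For general classes, the known answers are negative. Lechner and Ben-David [LB23] proved that no scale-free dimension characterizes either the sample complexity or learnability. They later extended the impossibility to a notion of scale-sensitive characterization [LB26].

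We give a positive answer. Our dimension depends on a scale, like the fat-shattering dimension. Its witnesses are finite but not bounded in size, like those of the DS dimension. Section 3.3 compares it with the negative results.

### 1.1 Notions of characterization and our results

Following [LB23], we distinguish two kinds of characterization, and we obtain both.

1. **Quantitative.** The *array dimension* $D_\epsilon$ determines the realizable sample complexity up to constant factors and an additive $\epsilon^{-2}\log(D_\epsilon+2)$ (Theorem 1). The *thick array dimension* $D_{\epsilon,\gamma}$ gives upper and lower bounds, both linear in the dimension, when an adversary corrupts a $\Theta(\gamma)$ fraction of the sample (Theorem 2).

2. **Qualitative.** A class is learnable if and only if $D_\epsilon<\infty$ for all $\epsilon$. It is polynomially learnable if and only if $D_\epsilon\le \mathrm{poly}(1/\epsilon)$. It is agnostically learnable if and only if, for some $K$, we have $D_{\epsilon,\epsilon/K}<\infty$ for all $\epsilon$ (Theorem 3). A separate condition is needed here because realizable and agnostic learnability differ [BBKL23].

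Minimax duality shows that a hard class has a hard prior. That is an average statement about estimators and random samples. The main work is to turn it into a finite structure that satisfies local inequalities *everywhere*. We do this by a variational argument for $D_\epsilon$. For $D_{\epsilon,\gamma}$ we combine a deletion process with the Sauer inequality of Hanneke, Meng, Moran and Shaeiri [HMMS26].

### 1.2 Paper Outline

Section 2 fixes the model and collects tools. Section 3 defines the dimensions and gives examples. Section 4 treats realizable learning, and Section 5 treats adversarial and agnostic learning. Section 6 discusses what remains open. The appendix proves the auxiliary lemmas.

## 2 Setup

### 2.1 Learning model

The domain $\mathcal X$ is a standard Borel space. The class $\mathcal Q$ is nonempty, and each $q\in\mathcal Q$ has a density $f_q$ with respect to a common $\sigma$-finite measure $\nu$. Passing to an equivalent measure, we take $\nu$ to be a probability measure, with full support if $\mathcal X$ is countable. All distances are total variation distances, $TV(p,q)=\sup_A|p(A)-q(A)|$. Logarithms are natural, and $\epsilon,\delta,\gamma\in(0,1)$.

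A *learner* is a measurable, possibly randomized, map from samples to distributions.

**Definition 1 (Learnability).**

- The sample complexity $m_{\mathcal Q}(\epsilon,\delta)$ is the least $m$ for which some learner, given $S\sim q^m$ for any $q\in\mathcal Q$, outputs a distribution within $\epsilon$ of $q$ with probability at least $1-\delta$. The class is *learnable* if this is always finite. It is *polynomially learnable* if this is at most $\mathrm{poly}(1/\epsilon,1/\delta)$.
- The quantity $m^{\eta}_{\mathcal Q}(\epsilon,\delta)$ is defined in the same way, except that an adversary who knows $q$ and $S$ first replaces up to $\eta m$ points of $S$.
- The class is *$\alpha$-agnostically learnable* if for all $\epsilon,\delta$ there are a sample size and a learner with the following guarantee. Given a sample from any distribution $p$, its output is within $\alpha\cdot\mathrm{opt}(p)+\epsilon$ of $p$ with probability at least $1-\delta$, where $\mathrm{opt}(p)=\inf_{q\in\mathcal Q}TV(p,q)$. The class is *agnostically learnable* if this holds for some $\alpha<\infty$.

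The class $\mathcal Q$ is separable, so we fix a countable dense subset $\{c_1,c_2,\dots\}\subseteq\mathcal Q$. A *prior* is a finitely supported distribution on this subset.

Our learners first produce lists of candidates, in the manner of the compression schemes of [ABH+20].

**Definition 2 (Decoders).** A *$t$-decoder of size $L$* is a measurable map $\rho$ from $\mathcal X^t$ to lists of at most $L$ of the $c_j$. For $S\in\mathcal X^n$, let $\rho^*(S)$ be the union of the lists $\rho(S_I)$ over all $I\subseteq[n]$ with $|I|=t$. We say that $\rho$ *$r$-finds $q$ in $S$* if some member of $\rho^*(S)$ is within $r$ of $q$.

### 2.2 Some tools

We use two known theorems.

**Theorem A** ([DL01, Theorem 6.3], with Hoeffding's inequality)**.** *Given distributions $q_1,\dots,q_M$ and $O(\epsilon^{-2}\log(2M/\delta))$ samples from any $p$, one can select $j$ such that, with probability at least $1-\delta$,*
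$$TV(q_j,p)\le3\min_iTV(q_i,p)+\epsilon.$$

A nonempty set $U\subseteq[k]^t$ is an *$(\ell+1)$-pseudo-cube* if every axis-parallel line that meets $U$ contains more than $\ell$ of its points [DS14, CP23].

**Theorem B** ([HMMS26])**.** *Let $1\le \ell<k$ and $d<n$. If no projection of $W\subseteq[k]^n$ to $d+1$ coordinates contains an $(\ell+1)$-pseudo-cube, then*
$$|W|\le\sum_{i=0}^d\binom ni(k-\ell)^i\ell^{\,n-i}=k^n\Pr[\mathrm{Bin}(n,1-\ell/k)\le d].$$

To treat points and densities together, we use *cells*. If $\mathcal X$ is countable, a cell is a single point $x$, and $q[x]=q(x)$. Otherwise a cell is any measurable set $x$ with $\nu(x)>0$, and
$$q[x]=\nu(x)\cdot\operatorname*{ess\,inf}_{x} f_q .$$
Write $\nu_x$ for $\nu$ conditioned on $x$. For any family of disjoint cells, $q\ge\sum_xq[x]\,\nu_x$ as measures.

The following three lemmas are proved in the appendix.

**Lemma 1 (Finite models).** *Let $F\subseteq\mathcal Q$ be finite and $\xi\in(0,1)$. There are a finite family $\mathcal C$ of disjoint cells and rational probability vectors $\tilde q$ on $\mathcal C$, for $q\in F$, with $q[x]\ge(1-\xi)\tilde q(x)$ for all $x\in\mathcal C$. Moreover, $S\sim q^n$ and $Z\sim\tilde q^{\,n}$ can be coupled so that, with probability at least $1-n\xi$, every $S_i$ lies in the cell $Z_i$.*

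The next identity underlies the correlation rounding method of [RT12].

**Lemma 2 (Increments).** *Let $P$ be a finitely valued random variable, and let $\mu$ be a distribution determined by $P$. Suppose that, given $P$, the sequence $X=(X_1,\dots,X_n)$ is exchangeable and has a bounded density with respect to $\mu^n$. Put*
$$r_j=\mathrm{law}(X_{j+1}\mid P,X_{\le j}),\qquad \kappa_j=\mathbb E\,KL(r_j\|\mu).$$
*Then $\mathbb E\,KL(r_i\|r_j)=\kappa_i-\kappa_j$ for $0\le j\le i<n$, so $\kappa_j$ is nondecreasing. Also, $\sum_{j<n}\kappa_j=\mathbb E\,KL(\mathrm{law}(X\mid P)\|\mu^n)$.*

The last lemma adapts the classical minimax and weak compactness argument [LeC86] to decoders.

**Lemma 3 (From priors to the whole class).** *Let $1\le t\le n$. Suppose that for every prior $\pi$ and every $\zeta>0$, some $t$-decoder of size $L$ $r$-finds $P$ in $S$ with probability at least $1-\beta-\zeta$, where $P\sim\pi$ and $S\sim P^n$. Then there is a single $t$-decoder of size $2L\binom nt$ that, for every $q\in\mathcal Q$, $2r$-finds $q$ in $S\sim q^n$ with probability at least $1-2\beta$.*

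## 3 Notions of dimension for distribution classes

### 3.1 Arrays

**Definition 3 (Arrays).** An *array of length $d$* is a finite nonempty multiset of rows $v=(q;x_1,\dots,x_d)$. Here $q\in\mathcal Q$, and all entries $x_i$ come from one family of disjoint cells. We regard $q$ as the entry in column $0$.

For $0\le i\le d$, the *$i$-line* $\ell_i(v)$ is the multiset of rows that agree with $v$ outside column $i$.

- The array is *$\epsilon$-ambiguous* if, for every row $v=(q;x)$, fewer than half of the rows of $\ell_0(v)$ have a distribution within $\epsilon$ of $q$.
- For $i\ge1$, the *width* of $v$ in direction $i$ is
$$w_i(v)=q[x_i]\cdot\frac{|\ell_i(v)|}{\text{multiplicity of }v}.$$

If the entries along a line occur in proportion to their masses under $q$, the width is the total mass of these entries. In general, $1/w_i(v)$ is the factor by which $x_i$ is overrepresented on its line.

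**Definition 4 (Dimensions).** The *array dimension* $D_\epsilon(\mathcal Q)$ is the supremum of the lengths $d$ of $\epsilon$-ambiguous arrays in which every row satisfies
$$w_1(v)\cdots w_d(v)>3/4.$$
An array is *$\gamma$-thick* if $w_i(v)>1-\gamma$ for every row $v$ and every $i\geq 1$. The *thick array dimension* $D_{\epsilon,\gamma}(\mathcal Q)$ is the supremum of the lengths of $\gamma$-thick $\epsilon$-ambiguous arrays. In both cases $\sup\emptyset=0$.

These conditions consist of finitely many strict inequalities, and they are unchanged when all multiplicities are scaled. We may therefore give the rows positive real weights in place of multiplicities: approximate the weights by rationals and clear denominators.

### 3.2 Examples

In a $\gamma$-thick array, all entries of a row $(q;x)$ have positive $q$-mass. For $i\ge 1$, the distinct entries along its $i$-line have total $q$-mass greater than $1-\gamma$. This often allows the dimension to be computed by hand.

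1. **Graphs of polynomials.** Let $k\ge2$, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge2k$. Let $\mathcal Q$ consist of the uniform distributions $q_f$ on the graphs of polynomials $f$ of degree less than $k$. Distinct members are more than $1/2$ apart. For $\epsilon,\gamma\le1/2$ we have $D_{\epsilon,\gamma}=k-1$.

   For the lower bound, take every row consisting of some $q_f$ and $k-1$ points of its graph, with repeated points allowed. All widths are $1$, and each $0$-line has at least $|\mathbb F|$ rows. For the upper bound, take a $\gamma$-thick array of length at least $k$. Moving along $k$ lines in turn, we reach a row with $k$ distinct abscissas. Its $0$-line contains only one distribution.

2. **A class that no VC family separates.** For each $k$ and each $A\subseteq[2k]$ of size $k$, add a new point $a_{k,A}$ to $\mathbb N$. With $U$ denoting uniform distributions, include
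   $$p_{k,A}=\tfrac12(\delta_{a_{k,A}}+U_{[2k]}),\qquad q_{k,A}=\tfrac12(\delta_{a_{k,A}}+U_A).$$
   These are $1/4$ apart. Yet for any family of sets of finite VC dimension, uniform convergence gives pairs that are arbitrarily close on all sets of the family.

   Still, $D_{\epsilon,1/4}\le1$ for all $\epsilon$. In a $\frac14$-thick array of length at least $2$, a row of $p_{k,A}$ leads in two moves to a row containing both $a_{k,A}$ and a point of $[2k]\setminus A$. That row violates ambiguity, so the array has no $p$-rows. A row of $q_{k,A}$ then leads to a row containing $a_{k,A}$, which also violates ambiguity. By Theorem 3 below, the class is agnostically learnable.

### 3.3 Comparison with the impossibility results

The statement $D_\epsilon(\mathcal Q)\ge d$ is witnessed by finitely many members of $\mathcal Q$ and finitely many cells. Each condition concerns one row and the lines through it. None refers to a learner or to an i.i.d. sample.

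Lechner and Ben-David [LB23] show that non-learnability is not a countable conjunction of statements with finite witnesses. Our characterization has one more quantifier: *for some $\epsilon$*, for every $d$, $D_\epsilon\ge d$. Their theorem shows that this quantifier cannot be removed.

We do not claim that our dimensions meet the formal requirements of [LB26]. Two features of our framework should be kept in mind when comparing it with such results. First, the number of rows of a witness is not restricted in terms of $d$ and $\epsilon$. Second, we assume a common dominating measure.

Some assumption of the second kind is necessary. Consider the laws of $(U,f(U))$, where $U$ is uniform on $[0,1]$ and $f$ is any real polynomial. These laws are mutually singular. The class is not learnable, because a polynomial of degree $m$ with independent Gaussian coefficients has an atomless posterior after $m$ samples. However, every countable subclass is learnable from one sample. Given countably many properties with finite witnesses, collect one witness for each property that the full class satisfies. The result is a learnable subclass with exactly the same properties.

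## 4 Characterizing Distribution Learning

Our main result is the following.

**Theorem 1.** *For every class $\mathcal Q$ and all $\epsilon,\delta$, writing $D=D_\epsilon(\mathcal Q)$,*
$$m_{\mathcal Q}(\epsilon/2,\,1/7)\ \ge\ D,$$
$$m_{\mathcal Q}(25\epsilon,\,\delta)\ =\ O\!\left((D+1)\log\frac2\delta+\frac1{\epsilon^2}\log\frac{D+2}{\delta}\right).$$
*The implied constant is absolute, and the learner outputs members of $\mathcal Q$.*

For constant $\delta$, the upper bound is $O(D)$ as soon as $D\ge\epsilon^{-2}\log(2/\epsilon)$.

**Corollary 1.** *A class $\mathcal Q$ is learnable if and only if $D_\epsilon(\mathcal Q)<\infty$ for every $\epsilon$.*

The proof has two parts. Lemma 4 turns an array into a hard instance. Lemma 5 shows that short lists of candidates exist when long arrays do not.

Given an array, its *random instance* $(P,X)$ is obtained by drawing a uniform row $(P;Z_1,\dots,Z_d)$ and then drawing $X_i\sim\nu_{Z_i}$ independently.

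**Lemma 4.** *Let $(P,X)$ be the random instance of an $\epsilon$-ambiguous array of length $d$.*

1. *Every learner $\mathcal A$ satisfies $\Pr[TV(\mathcal A(X),P)\le\epsilon/2]\le1/2$.*
2. *If $\prod_iw_i(v)>3/4$ for all rows, then $\mathbb E\,KL(\mathrm{law}(X\mid P)\|P^d)\le\log(4/3)$.*
3. *If the array is $\gamma$-thick, then $\mathrm{law}(X_i\mid P,X_{-i})\le P/(1-\gamma)$ for every $i$.*

*Proof.* (1) Given $Z$, the output is independent of $P$, and the row is uniform on a $0$-line. The distributions on this line that are within $\epsilon/2$ of a fixed output are all within $\epsilon$ of any one of them. They therefore occupy fewer than half of its rows.

(2) The density of $\mathrm{law}(X\mid P)$ with respect to $P^d$ is at most $\Pr[Z\mid P]/\prod_iP[Z_i]$. Since conditioning reduces entropy,
$$H(Z\mid P)\ge\sum_iH(Z_i\mid P,Z_{-i}).$$
By the definition of width, $\Pr[Z_i\mid P,Z_{-i}]=P[Z_i]/w_i$. The expected divergence is thus at most
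$$\mathbb E\sum_i\log\frac{\Pr[Z_i\mid P,Z_{-i}]}{P[Z_i]}=-\mathbb E\log\prod_iw_i\le\log\frac43.$$

(3) Given $P$ and $X_{-i}$, the cell $Z_i$ equals $x$ with probability at most $P[x]/(1-\gamma)$. Now use $\sum_xP[x]\nu_x\le P$. ∎

**Lemma 5.** *Suppose $t=D_\epsilon(\mathcal Q)+1$ is finite, and put $n=31t$ and $R=10^6t^2$. For every prior $\pi$ and $\zeta>0$, some $n$-decoder of size $R$ $4\epsilon$-finds $P\sim\pi$ in $S\sim P^n$ with probability at least $19/20-\zeta$.*

*Proof.* Apply Lemma 1 to the support $F$ of $\pi$, with $n\xi\le\zeta$ and $(1-\xi)^t>15/16$. Let $P\sim\pi$ and $Z\sim\tilde P^{\,n}$. Call $q\in F$ *heavy for $z$* if
$$\Pr[TV(P,q)\le2\epsilon\mid Z=z]>1/R.$$
For each $z$ of positive probability, choose a maximal set of heavy members at pairwise distance greater than $4\epsilon$. It has fewer than $R$ elements, and every heavy member is within $4\epsilon$ of it. The decoder returns this set on samples whose cells are $z$, and the empty list on all other samples.

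Let $G$ be the event that $P$ is not heavy for $Z$. It suffices to show $\Pr[G]\le1/20$. We assume otherwise and construct an array showing that $D_\epsilon\ge t$.

**Step 1: initial weights.** For $q\in F$ and $x\in\mathcal C^t$, put
$$B(q;x)=\pi(q)\prod_{i=1}^t\tilde q(x_i),\qquad M_0(q;x)=\Pr[G,\ P=q,\ Z_{\le t}=x].$$
Then $M_0\le B$. For any weighting $M$ of the rows, write $M(x)=\sum_qM(q;x)$, and write $M(\ell)$ for the total weight of a line $\ell$.

For all $q_0\in F$ and all $x$,
$$\sum_{q:\,TV(q,q_0)\le\epsilon}M_0(q;x)\le B(x)/R.\tag{1}$$
To see this, fix an extension $z$ of $x$. If every member of the ball is heavy for $z$, the ball contributes nothing to $G$. Otherwise the ball lies within $2\epsilon$ of a member that is not heavy, so its posterior mass is at most $1/R$. Summing over $z$ gives (1).

**Step 2: a potential.** For $0\le M\le M_0$ and a row $v=(q;x)$ with $M(v)>0$, let $\tilde w_i(v)=\tilde q(x_i)M(\ell_i(v))/M(v)$. Define
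$$\Psi(M)=\sum_{v:\,M(v)>0}M(v)\log\Big(\tfrac54\prod_{i=1}^t\tilde w_i(v)\Big).$$
With $\phi(a)=a\log a$ and $\phi(0)=0$, and with $v$ ranging over the support of $M_0$, this equals
$$\sum_vM(v)\log\Big(\tfrac54\prod_i\tilde q(x_i)\Big)+\sum_{i=1}^t\Big(\sum_{i\text{-lines }\ell}\phi(M(\ell))-\sum_v\phi(M(v))\Big).\tag{2}$$
So $\Psi$ is continuous, and wherever $M(v)>0$,
$$\frac{\partial\Psi}{\partial M(v)}=\log\Big(\tfrac54\prod_i\tilde w_i(v)\Big).\tag{3}$$

The event $G$ is invariant under permutations of $Z$. Hence Lemma 2 applies to $(P,Z)$ conditioned on $G$, with $\mu=\tilde P$. The conditioned joint law has divergence $\log(1/\Pr[G])<\log 20<3$ from the original one, so $\sum_j\kappa_j<3$. Monotonicity gives
$$\kappa_{t-1}\le\frac3{n-t+1}\le\frac1{10t}.$$
By exchangeability, the average of $-\log\tilde w_i$ under the normalized weights $M_0$ equals $\kappa_{t-1}$ for every $i$. Therefore
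$$\Psi(M_0)=\Pr[G]\Big(\log\tfrac54-t\kappa_{t-1}\Big)\ge\frac{0.22-0.1}{20}>\frac1{200}.$$

**Step 3: an extremal weighting.** Let $M$ maximize
$$J(M)=\Psi(M)-\frac1{200}\sum_{x:\,M(x)>0}B(x)$$
over $0\le M\le M_0$. A maximizer exists because $J$ is upper semicontinuous on a compact box. Since $\sum_xB(x)=1$, we have $J(M_0)>0=J(0)$, so $M\ne0$. Our array consists of the rows in the support of $M$, with weights $M$.

Slightly decreasing a positive weight leaves the penalty unchanged and cannot increase $J$. By (3), every row of the array satisfies $\prod_i\tilde w_i(v)\ge4/5$. Hence
$$\prod_iw_i(v)\ge(1-\xi)^t\cdot\tfrac45>\tfrac34.$$

**Step 4: ambiguity.** Fix $x$ with $M(x)>0$, and consider deleting one row $v=(q;x)$ of weight $a>0$. Put $A_i=M(\ell_i(v))$. Convexity gives $\phi(A_i)-\phi(A_i-a)\le a(1+\log A_i)$. Also $\tilde q(x_i)A_i\le B(v)$, because $M\le B$. By (2), the deletion decreases $\Psi$ by at most
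$$a\Big(\log\tfrac54+\sum_{i=1}^t\Big(1+\log\frac{\tilde q(x_i)A_i}{a}\Big)\Big)\le ta\Big(2+\log\frac{B(v)}a\Big)\le2t\sqrt{aB(v)}.$$
The last step uses $2+\log y\le2\sqrt y$.

Distinct rows with the same $x$ share no $i$-line for $i\ge1$, so their effects on $\Psi$ add up. By Cauchy–Schwarz, deleting all of them decreases $\Psi$ by at most $2t\sqrt{M(x)B(x)}$. It also reduces the penalty by $B(x)/200$. Maximality of $M$ forces
$$M(x)\ge\frac{B(x)}{160000\,t^2}>\frac{2B(x)}R.$$
By (1) and $M\le M_0$, every ball of radius $\epsilon$ carries less than half of $M(x)$. So the array is $\epsilon$-ambiguous. Together with Step 3, this gives $D_\epsilon\ge t$, a contradiction. ∎

*Proof of Theorem 1.* For the lower bound, take an array of length $d$ as in the definition of $D_\epsilon$, with random instance $(P,X)$. Suppose a learner achieves error $\epsilon/2$ with failure probability at most $1/7$ from at most $d$ samples. On $X$ it fails with probability at least $1/2$, by Lemma 4(1). Applying the data processing inequality to the failure event gives
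$$\mathbb E\,KL(\mathrm{law}(X\mid P)\|P^d)\ge KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac17)\big)=\tfrac12\log\tfrac{49}{24}>\log\tfrac43.$$
This contradicts Lemma 4(2).

For the upper bound, assume $D<\infty$. Lemmas 5 and 3 give an $n$-decoder of size $2R$ that $8\epsilon$-finds every $q\in\mathcal Q$ with probability at least $9/10$. Here $n=31(D+1)$ and $R=10^6(D+1)^2$.

Run the decoder on $\lceil\log(2/\delta)\rceil$ independent samples and pool the lists. With probability at least $1-\delta/2$, some candidate is within $8\epsilon$ of $q$. Theorem A, applied to fresh samples, then selects a candidate within $25\epsilon$ of $q$, except with probability $\delta/2$. The total sample size is as stated. ∎

### 4.1 Polynomial complexity distribution learning

Lechner and Ben-David ask whether polynomial learnability has a finitary characterization. They rule out characterizations with uniformly bounded witnesses [LB23, Section 4.1]. Once witnesses of unbounded finite size are admitted, as they are there for the DS dimension, the answer is positive.

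**Corollary 2.** *Let $\alpha_k$ be the statement that $D_{1/j}(\mathcal Q)\ge j^k$ for some integer $j\ge2$. Each $\alpha_k$ has finite witnesses. The class $\mathcal Q$ fails to be polynomially learnable if and only if it satisfies every $\alpha_k$.*

*Proof.* A single array witnesses $\alpha_k$. If some $\alpha_k$ fails, the upper bound of Theorem 1 is polynomial. Conversely, if $\mathcal Q$ is polynomially learnable, then for some $k$ and all $j\ge2$ we have $D_{1/j}\le m_{\mathcal Q}(1/(2j),1/7)<j^k$. ∎

## 5 Characterizing Other Learning Tasks

### 5.1 Learning under adversarial corruption

**Theorem 2.** *Let $D=D_{\epsilon,\gamma}(\mathcal Q)$. Then*
$$m^{3\gamma}_{\mathcal Q}(\epsilon/2,\,1/7)\ge D,$$
*and for every $0\le\eta\le\gamma/100$,*
$$m^{\eta}_{\mathcal Q}(17\epsilon+2\eta,\,\delta)=O\!\left(\frac{D+\log(2/\delta)}{\gamma}+\frac{(D+1)\log(2/\epsilon)+\log(2/\delta)}{\epsilon^2}\right).$$
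*The guarantee is achieved for every even sample size above this bound.*

We first state the lower bounds that thick arrays provide. The proof is in the appendix.

**Lemma 6.** *Suppose there is a $\gamma$-thick $\epsilon$-ambiguous array of length $d$. Consider a learner that uses $m$ samples, and say that it fails for $q$ if its output is more than $\epsilon/2$ from $q$.*

1. *If $m\le d$, it fails for some $q\in\mathcal Q$ with probability at least $(1-\gamma)^m/2$ on $S\sim q^m$.*
2. *If $m\le d$, then for some $q\in\mathcal Q$, an adversary who replaces at most $3\gamma m$ points makes it fail with probability at least $1/6$.*
3. *Let $\gamma\le1/2$. Suppose that, for every $q\in\mathcal Q$ and every $p$ within $\gamma$ of $q$, it fails for $q$ with probability at most $1/7$ on $S\sim p^m$. Then $d<m+9\gamma m^2$.*

The upper bound rests on the next lemma. It says that some $D+1$ points of a sample suffice to list a good candidate, except with exponentially small probability.

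**Lemma 7.** *Suppose $t=D_{\epsilon,\gamma}(\mathcal Q)+1$ is finite and $n\ge2t/\gamma$. There is a $t$-decoder of size $4n\binom nt$ that, for every $q\in\mathcal Q$, $2\epsilon$-finds $q$ in $S\sim q^n$ with probability at least $1-4e^{-\gamma n/8}$.*

*Proof.* Fix a prior $\pi$ with support $F$ and a rational $\gamma'\in(0,\gamma)$. Apply Lemma 1 with $\xi$ small enough that $(1-\xi)(1-\gamma')\ge1-\gamma$.

Start with all rows $(q;x)\in F\times\mathcal C^t$ of positive weight $B(q;x)=\pi(q)\prod_i\tilde q(x_i)$, and with an empty list at every $x$. Apply the following deletions, in any order, for as long as possible.

- **Thin deletion.** Suppose that, for a surviving row $(q;x)$ and some $i\geq1$, the surviving entries along its $i$-line have total $\tilde q$-mass at most $1-\gamma'$. Delete that line.
- **Ball deletion.** Suppose that, for a surviving row $(q;x)$, the rows within $\epsilon$ of $q$ carry at least half of the surviving weight of its $0$-line. Delete those rows of the $0$-line, and append $q$ to the list at $x$.

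If any rows survived to the end, they would form an $\epsilon$-ambiguous array of length $t$ with all widths greater than $(1-\xi)(1-\gamma')\ge1-\gamma$. No such array exists, so every row is deleted.

Let the decoder return the first $2n$ members of the list at the cells of its input, or the empty list if some point lies in no cell. Let $P\sim\pi$ and $Z\sim\tilde P^{\,n}$. There are two ways in which the truncated lists at the tuples $Z_I$ can all miss the ball of radius $\epsilon$ around $P$.

*Some row $(P;Z_I)$ survives the first $2n$ ball deletions at $Z_I$.* Each ball deletion at $x$ at least halves the surviving weight at $x$. So this event has probability at most $\binom nt2^{-2n}\le2^{-n}$.

*Every row $(P;Z_I)$ is removed by a thin deletion.* Fix $P=q$. Choose $k$ so that $\ell=(1-\gamma')k$ is an integer and $\tilde q$ is the image of the uniform distribution under some map $\sigma:[k]\to\mathcal C$. Let $\Theta$ be the set of $u\in[k]^t$ for which $(q;\sigma(u_1),\dots,\sigma(u_t))$ is removed by a thin deletion.

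The set $\Theta$ contains no $(\ell+1)$-pseudo-cube. Indeed, given a nonempty $U\subseteq\Theta$, consider the first deletion that removes the row of some $u\in U$, and let $i$ be its direction. All rows coming from $U$ were present just before that deletion. So the line through $u$ in direction $i$ contains at most $(1-\gamma')k=\ell$ points of $U$.

Apply Theorem B to $W=\{u\in[k]^n:u_I\in\Theta\text{ for all }|I|=t\}$. It bounds the probability of the second event by $\Pr[\mathrm{Bin}(n,\gamma')<t]$.

On $S\sim P^n$, the decoder therefore fails to $\epsilon$-find $P$ with probability at most
$$\Pr[\mathrm{Bin}(n,\gamma')<t]+2^{-n}+n\xi.$$
Let $\gamma'\uparrow\gamma$ and $\xi\downarrow0$. Since $t\le\gamma n/2$, the Chernoff bound shows that the limit is at most $2e^{-\gamma n/8}$. Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* The lower bound is Lemma 6(2).

For the upper bound, assume $D<\infty$ and put $t=D+1$. Let $N=2n$ be the sample size, with $n\ge2t/\gamma$ and $n\ge2t/\epsilon$, and put $s=\lfloor\eta N\rfloor\le\gamma n/50$. Let $\rho$ be the decoder of Lemma 7. Write $A_{c,c'}=\{f_c>f_{c'}\}$, so that $TV(c,c')=c(A_{c,c'})-c'(A_{c,c'})$. Write $\hat S$ for the empirical distribution of $S$.

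**Two properties of the clean sample.** We claim that $S\sim q^N$ is likely to satisfy:

- **(E1)** For every $T\subseteq[N]$ with $|T|\ge N-2s$, the decoder $2\epsilon$-finds $q$ in $S_T$.
- **(E2)** For all $c,c'\in\rho^*(S)$, we have $|\hat S(A_{c,c'})-q(A_{c,c'})|\le\epsilon$.

A uniformly random $n$-subset of $[N]$ avoids any given $2s$ positions with probability
$$\prod_{i=0}^{2s-1}\frac{n-i}{2n-i}\ge9^{-s}.$$
So if (E1) fails, the decoder fails on a random half of $S$ with conditional probability at least $9^{-s}$. A random half has law $q^n$. Hence (E1) fails with probability at most $9^s\cdot4e^{-\gamma n/8}\le4e^{-\gamma n/16}$.

A pair $c,c'$ in (E2) is specified by two index sets $I,I'$ and two positions in lists. The number of such choices is at most
$$\Big(4n\binom nt\binom{2n}t\Big)^2\le(2en/t)^{6t}.$$
Fix one choice and condition on $S_{I\cup I'}$. These points determine $A_{c,c'}$ and contribute at most $2t/N\le\epsilon/2$ to the deviation. Hoeffding's inequality applies to the remaining points. So (E2) fails with probability at most $2(2en/t)^{6t}e^{-\epsilon^2n}$.

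For sample sizes as in the theorem, both properties hold with probability at least $1-\delta$. Assume from now on that they do.

**The learner.** Let $S'$ be the corrupted sample. Call $p\in\{c_1,c_2,\dots\}$ *certified* if there is $T\subseteq[N]$ with $|T|\ge N-s$ such that:

- **(a)** the decoder $3\epsilon$-finds $p$ in $S'_{T'}$ for every $T'\subseteq T$ with $|T'|\ge N-2s$;
- **(b)** $|\hat S'(A_{c,c'})-p(A_{c,c'})|\le2\epsilon+\eta$ for all $c,c'\in\rho^*(S'_T)$.

The learner outputs the first certified distribution, or $c_1$ if there is none.

Every $c_j$ within $\epsilon$ of $q$ is certified: take $T$ to be the set of uncorrupted positions, and use (E1) and (E2).

Now let $p_1,p_2$ be certified by $T_1,T_2$. Then $|T_1\cap T_2|\ge N-2s$. By (a), there are $c,c'\in\rho^*(S'_{T_1\cap T_2})$ within $3\epsilon$ of $p_1,p_2$ respectively. Condition (b) applies to $A=A_{c,c'}$ for both $p_1$ and $p_2$, so
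$$TV(c,c')=c(A)-c'(A)\le6\epsilon+|p_1(A)-p_2(A)|\le10\epsilon+2\eta.$$
Thus any two certified distributions are within $16\epsilon+2\eta$ of each other. The output is therefore within $17\epsilon+2\eta$ of $q$. ∎

### 5.2 Agnostic learning

The thick dimension also explains the difference between realizable and agnostic learnability. The first needs some positive $\gamma$ at every scale. The second needs $\gamma$ proportional to the scale.

**Theorem 3.**

1. *$\mathcal Q$ is learnable if and only if for every $\epsilon$ there is $\gamma>0$ with $D_{\epsilon,\gamma}(\mathcal Q)<\infty$.*
2. *$\mathcal Q$ is agnostically learnable if and only if there is $K\ge1$ with $D_{\epsilon,\epsilon/K}(\mathcal Q)<\infty$ for every $\epsilon$. More precisely, $\alpha$-agnostic learnability gives this condition with $K=2\alpha+4$, and the condition gives $O(K)$-agnostic learnability.*

*Proof.* (1) Sufficiency is Theorem 2 with $\eta=0$. For necessity, let $m\ge1$ samples suffice for error $\epsilon/2$ and failure probability $1/7$, and put $\gamma=1/(4m)$. Then $(1-\gamma)^m/2\ge3/8$, so Lemma 6(1) gives $D_{\epsilon,\gamma}<m$.

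(2) For necessity, put $\gamma=\epsilon/(2\alpha+4)$. Take an $\alpha$-agnostic learner with additive error $\gamma$ and failure probability $1/7$ that uses $m$ samples. If $TV(p,q)\le\gamma$ with $q\in\mathcal Q$, a successful output is within $(\alpha+2)\gamma=\epsilon/2$ of $q$. Lemma 6(3) gives $D_{\epsilon,\gamma}\le m+9\gamma m^2$.

For sufficiency, put $\Lambda=3400K+5$. We first show that, for every $\theta>0$, some learner achieves error $\Lambda\theta$ with any desired confidence whenever $\mathrm{opt}(p)<\theta$. This is trivial if $200K\theta\ge1$. Otherwise, apply Theorem 2 with
$$\epsilon=200K\theta,\qquad\gamma=200\theta,\qquad\eta=2\theta.$$
Choose $q\in\mathcal Q$ within $\theta$ of $p$. Under a coordinatewise maximal coupling, samples from $p^N$ and $q^N$ differ in at most $2\theta N$ positions, except with probability $e^{-\theta N/3}$. For large even $N$, the output is therefore within $17\epsilon+2\eta+\theta=\Lambda\theta$ of $p$ with the desired confidence.

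Run these learners for $\theta=\theta_0,2\theta_0,4\theta_0,\dots$, up to the first value above $1$. One of these values satisfies $\mathrm{opt}(p)<\theta\le2\,\mathrm{opt}(p)+\theta_0$. Selecting among the outputs by Theorem A gives error at most
$$6\Lambda\cdot\mathrm{opt}(p)+(3\Lambda+1)\theta_0 .$$
Since $\theta_0>0$ is arbitrary, $\mathcal Q$ is $6\Lambda$-agnostically learnable. ∎

## 6 Discussion

Ambiguous arrays are the only obstruction to learning discrete distributions or densities. Every lower bound on the realizable sample complexity, however it was proved, can also be proved by exhibiting an array. The cost is a constant factor in the scale and in the sample size, together with the additive term of Theorem 1.

Three gaps remain.

- We do not know whether the term $\epsilon^{-2}\log(D_\epsilon+2)$ can be reduced.
- Our bounds lose constant factors in the scale. Theorem 3 therefore determines the best agnostic approximation factor only up to a constant, and does not decide learnability with a prescribed factor such as $3$.
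- The bounds for adversarial corruption are linear in $D_{\epsilon,\gamma}$ on both sides. For i.i.d. agnostic learning, Lemma 6(3) leaves a quadratic gap.

## A Proofs

*Proof of Lemma 1.* Approximate each $f_q$ from below by a simple function, finitely supported if $\mathcal X$ is countable. Take the common refinement of the level sets and discard null sets. In the countable case, take the individual points of the supports. With fine enough approximations, this gives disjoint cells with $\sum_xq[x]>1-\xi$ for all $q\in F$.

Normalize each vector $(q[x])_x$, and perturb its positive entries slightly to obtain a rational probability vector $\tilde q$ with $q[x]\ge(1-\xi)\tilde q(x)$. Then $q\ge(1-\xi)\sum_x\tilde q(x)\nu_x$, which gives the coupling. ∎

*Proof of Lemma 2.* The last identity is the chain rule, and it shows that every $\kappa_j$ is finite. By exchangeability, $(P,X_{\le j},X_{i+1})$ and $(P,X_{\le j},X_{j+1})$ have the same law. Hence
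$$\kappa_i-\kappa_j=\mathbb E\log\frac{dr_i}{d\mu}(X_{i+1})-\mathbb E\log\frac{dr_j}{d\mu}(X_{i+1})=\mathbb E\,KL(r_i\|r_j).\qquad∎$$

*Proof of Lemma 3.* Consider the Hilbert space of sequences $a=(a_j)$ with $a_j\in L^2(\nu^t)$ and squared norm $\sum_j2^{-j}\|a_j\|^2$. Let $\mathcal K$ consist of the sequences that satisfy, almost everywhere:

- $0\le a_j\le1$ for every $j$;
- $\sum_{j\in E}a_j\le L$ for every finite set $E$ such that the $c_j$, $j\in E$, are pairwise more than $2r$ apart.

This set is closed, bounded and convex, so it is weakly compact. Define
$$\Phi_j(a)=\mathbb E_{S\sim c_j^n}\min\Big\{1,\sum_{|I|=t}a_j(S_I)\Big\}.$$
Each $\Phi_j$ is concave. It is norm continuous on $\mathcal K$, because $c_j\ll\nu$ and the functions are bounded. So its superlevel sets are weakly closed.

A decoder $\rho$ of size $L$ gives a point of $\mathcal K$: let $a_j(y)$ indicate that some member of $\rho(y)$ is within $r$ of $c_j$. The hypothesis therefore implies
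$$\sup_{a\in\mathcal K}\sum_j\pi(c_j)\Phi_j(a)\ge1-\beta\quad\text{for every prior }\pi.\tag{4}$$

For every $k$ and $\zeta>0$, some $a\in\mathcal K$ has $\Phi_j(a)\ge1-\beta-\zeta$ for all $j\le k$. Otherwise the convex set
$$\{u\in\mathbb R^k:\ u\le(\Phi_j(a))_{j\le k}\text{ for some }a\in\mathcal K\}$$
would be disjoint from $[1-\beta-\zeta,\infty)^k$. A separating functional is nonnegative, and after normalization it is a prior that violates (4).

By weak compactness, a single $a\in\mathcal K$ has $\Phi_j(a)\ge1-\beta$ for all $j$. There are countably many constraints, so after setting $a$ to zero on a null set they hold everywhere.

Put $\tau=1/(2\binom nt)$. To define $\rho(y)$, scan $j=1,2,\dots$, and keep $c_j$ if $a_j(y)\ge\tau$ and $c_j$ is more than $2r$ from everything kept so far. This is a measurable decoder of size at most $L/\tau$. Whenever $a_j(y)\ge\tau$, the list $\rho(y)$ has a member within $2r$ of $c_j$.

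By Markov's inequality, $\sum_Ia_j(S_I)\ge1/2$ with probability at least $1-2\beta$ under $c_j^n$. On this event some $a_j(S_I)$ is at least $\tau$, so $\rho$ $2r$-finds $c_j$.

For general $q\in\mathcal Q$, choose $c_j$ within $\zeta$ of $q$. Then $\rho$ $(2r+\zeta)$-finds $q$ in $S\sim q^n$ with probability at least $1-2\beta-n\zeta$. The lists are finite, so letting $\zeta\downarrow0$ proves the claim. ∎

*Proof of Lemma 6.* Let $(P,X)$ be the random instance of the array, with its coordinates permuted uniformly at random. Parts 1 and 3 of Lemma 4 still hold, and $X$ is now exchangeable given $P$. Put $r_j=\mathrm{law}(X_{j+1}\mid P,X_{\le j})$. Averaging Lemma 4(3) gives $r_j\le P/(1-\gamma)$. Thus
$$P=(1-\gamma)r_j+\gamma r_j'$$
for a distribution $r'_j$. In particular, $TV(r_j,P)\le\gamma$.

(1) We have $P^m\ge(1-\gamma)^m\,\mathrm{law}(X_{\le m}\mid P)$, and the learner fails on $X_{\le m}$ with probability at least $1/2$. The claim follows by averaging over $P$.

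(2) Using independent coins, set $S_i=X_i$ with probability $1-\gamma$, and otherwise draw $S_i$ from $r'_{i-1}$. Given $P$, $X_{<i}$ and $S_{<i}$, the point $S_i$ has law $P$. So $S\sim P^m$.

By Markov's inequality, $S$ and $X_{\le m}$ differ in more than $3\gamma m$ positions with probability at most $1/3$. The adversary draws $X_{\le m}$ from its conditional law given $(P,S)$, and substitutes it whenever the budget allows. The learner then fails with probability at least $1/2-1/3=1/6$ on average over $P$.

(3) We condition on some coordinates to make the next ones nearly independent. This is the method of [RT12], which Blanc and Valiant [BV25] use to compare adaptive and oblivious adversaries.

By Lemma 4(1), we must have $m\ge1$. Put $b=\lfloor9\gamma m\rfloor+1$, and suppose $d\ge bm$. Apply Lemma 2 with $\mu=P$. The numbers $\kappa_j$ are nondecreasing, and they lie in $[0,2\gamma]$ because $\log\frac1{1-\gamma}\le2\gamma$. So some $j\in\{0,m,\dots,(b-1)m\}$ satisfies $\kappa_{j+m-1}-\kappa_j\le2\gamma/b$.

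Let $Y=(X_{j+1},\dots,X_{j+m})$. By the chain rule and Lemma 2,
$$\mathbb E\,KL\big(\mathrm{law}(Y\mid P,X_{\le j})\,\|\,r_j^m\big)=\sum_{i=j}^{j+m-1}(\kappa_i-\kappa_j)\le\frac{2\gamma m}b<\frac29.$$
By Pinsker's and Jensen's inequalities, the expected distance between these two laws is less than $1/3$. Since $r_j$ is within $\gamma$ of $P$, the learner fails on $Y$ with probability less than $1/7+1/3<1/2$. This contradicts Lemma 4(1). Therefore $d<bm\le m+9\gamma m^2$. ∎
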